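# FASTER THAN QUADRATIC CONVERGENCE, WITH ONE EVALUATION PER ITERATION, TO NONDEGENERATE SOLUTIONS OF SMOOTH EQUALITY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a local phase to the trust region algorithm of Coleman and Yuan for minimizing a function of $n$ variables subject to $m<n$ equality constraints. An iteration of this phase evaluates the functions and their first two derivatives at a single point. Global convergence is retained under the original hypotheses. Suppose that at the limit the constraint gradients are independent and the reduced Hessian is positive definite. If the second derivatives are Lipschitz continuous, convergence is Q-quadratic. If the third derivatives are Hölder continuous with a known exponent $\alpha\in(0,1]$, the Q-order is the root $\tau_d(\alpha)>2$ of $t^d(t-2)=\alpha$, where $d=n-m$. On this class no deterministic method using the same information can guarantee an order above $\tau_{d-1}(\alpha)$ when $d\ge2$, or above $\tau_1(\alpha)$ when $d=1$. For nondegenerate analytic problems the best order of such methods is $2+\Theta(2^{-d})$.

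## 1. Introduction

This paper concerns the rate at which second order methods can solve

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c=(c^1,\dots,c^m):\Re^n\to\Re^m$ are twice continuously differentiable and $d=n-m\ge1$. By an *evaluation* we mean the computation of $f$, $c$ and their first and second derivatives at one point. A feasible first order point is a *nondegenerate minimizer* if the constraint gradients are independent there and the reduced Hessian of the Lagrangian is positive definite.

Coleman and Yuan [3] solve (1.1) by a trust region algorithm whose steps bend along the constraint level sets. They prove convergence to a second order point under boundedness, rank and finiteness hypotheses. They also prove a quadratic rate at a nondegenerate minimizer when the second derivatives are Lipschitz continuous. Successive quadratic programming (SQP) attains this rate with one evaluation per iteration. Recent methods, such as that of Dimou and O'Neill [4], have much stronger global complexity guarantees, but the local rate proved for them is again quadratic.

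A higher order per iteration is easily obtained from more information. Chebyshev's method for the optimality system uses third derivatives of $f$ and $c$. Shamanskii's method has order $q+1$ and uses gradients at $q$ points (see [8]). The method of King [7] and Werner [13] has order $1+\sqrt2$ and uses two points. Measured per point, these last two methods have order at most two.

The other source of information is memory. In one variable, interpolation at earlier iterates raises the order of Newton's method to $1+\sqrt2$ and beyond [11], and the limits of this device are known [2]. In several variables its effect depends on the position of the earlier points; see Woźniakowski [14]. For example, the sequential secant method in $\Re^n$ has the order given by $t^{n+1}=t^n+1$, provided that the iterates stay in general position [8]. Schnabel and Chow [10] and Feng and Schnabel [5] build higher order models from past iterates. Welzel and Hauser [12] approximate derivative tensors by secant updates and prove convergence of the approximations for uniformly independent steps. We know of no earlier method for (1.1) that is proved to have order above two per evaluation, for every $n$ and $m$, without a hypothesis on its steps.

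We give such a method. For $j\ge0$ and $\alpha\ge0$, let $\tau_j(\alpha)$ be the root in $[2,\infty)$ of

$$t^j(t-2)=\alpha. \tag{1.2}$$

Suppose the method converges to a nondegenerate minimizer $x_*$ near which the third derivatives are Hölder continuous with exponent $\alpha\in(0,1]$, where $\alpha$ is a parameter of the method. Then, eventually with one evaluation per iteration,

$$\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^{\tau_d(\alpha)}.$$

The choice $\alpha=1$ covers all $C^4$ problems. The order depends on $n-m$ and not on $n$, even for nonlinear constraints. With only the smoothness assumed in [3], the rate remains Q-quadratic.

The gain requires extra smoothness, and it shrinks as $d$ grows. We prove that both restrictions are unavoidable for deterministic methods. On $C^3$ problems no order above two can be guaranteed. On the Hölder class the bound is $\tau_{d-1}(\alpha)$ for $d\ge2$, and our order is optimal for $d=1$. Even on analytic problems the bound is $\tau_{d-1}(2)$. Table I gives some values. Six of the fourteen test problems in [3] have $d\le3$.

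| $d=n-m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| order attained, $\alpha=1$ | 2.414 | 2.206 | 2.107 | 2.056 | 2.029 |
| upper bound, Lipschitz third derivatives | 2.414 | 2.414 | 2.206 | 2.107 | 2.056 |
| upper bound, analytic problems | 4 | 2.732 | 2.359 | 2.190 | 2.102 |

Table I: Orders per Evaluation at a Nondegenerate Minimizer

Several ingredients are borrowed. The correction of the SQP step is Chebyshev's, and estimating a tensor from Hessian differences is the idea of [12]. Intervening to keep secant directions independent goes back to Powell [9] and to Gragg and Stewart [6]. The upper bounds use an adversary argument, as do [1] and [2]. What we add is a displacement rule that enforces independence at no cost in evaluations or order, a use of tensor symmetry that removes the $m$ normal directions from the count, and the adversary for fixed $d$.

Norms are Euclidean, or induced by the Euclidean norm. Section 2 describes the algorithm. Section 3 shows that global convergence is preserved, and section 4 establishes the local rate. Section 5 bounds the order of every deterministic method, and section 6 lists what remains open.

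## 2. Algorithm

Let $A(x)\in\Re^{n\times m}$ have columns $\nabla c^i(x)$. Where $A$ has full column rank, let the columns of $Z$ be an orthonormal basis of the null space of $A^T$, and put

$$A^\dagger=A(A^TA)^{-1},\qquad P=A^\dagger A^T,\qquad \lambda=-(A^\dagger)^T\nabla f,$$

$$W=\nabla^2f+\sum_{i=1}^m\lambda^i\nabla^2c^i,\qquad H=Z^TWZ .$$

Let $\rho(x)$ be the smaller of the least singular value of $A$ and the least eigenvalue of $H$. We set $\rho(x)=0$ if $A$ is rank deficient. When $\rho(x)>0$, the vector

$$S(g,r)=-A^\dagger r-ZH^{-1}Z^T(g-WA^\dagger r) \tag{2.1}$$

is the unique solution $s$ of $A^Ts=-r$, $Z^T(Ws+g)=0$. The map $S$ is linear and depends on $g$ only through $Z^Tg$.

The SQP step is $s(x)=S(\nabla f(x),c(x))$, and we write $\sigma(x)=\|s(x)\|$. Its vertical part is $Ps=-A^\dagger c$. Both $s$ and $\rho$ are independent of the choice of $Z$ and continuous where $\rho>0$. A point is a nondegenerate minimizer exactly when $\rho>0$ and $s=0$.

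A local phase generates points $x_0,x_1,\dots$, and a subscript $k$ denotes a value at $x_k$. We put $u_k=s_k/\sigma_k$. Each new point has the form

$$x_{k+1}=\hat x_{k+1}+\eta_{k+1}v_{k+1}. \tag{2.2}$$

Here $\hat x_{k+1}$ is an estimate of the solution and $\eta_{k+1}>0$. The vector $v_{k+1}$ is any unit vector with

$$A_k^Tv_{k+1}=0,\qquad u_j^Tv_{k+1}=0\quad\text{for }\max\{0,k-d+2\}\le j\le k .$$

Such a vector exists, since at most $d-1$ conditions are imposed on a space of dimension $d$. The displacement is meant to exceed the error of the estimate by a constant factor. The next step then points back along $v_{k+1}$ and measures the third derivatives in a new direction.

We call an index $k\ge1$ *aligned* if

$$\|s_k+\eta_kv_k\|\le\frac{\eta_k}{8d}\qquad\text{and}\qquad\|A_k^\dagger c_k\|\le\sigma_k^{4/3}. \tag{2.3}$$

Iteration $k$ is *fast* if $k\ge d+1$ and all of $k-d,\dots,k$ are aligned. Otherwise it is *slow*.

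Write $\phi^0=f$ and $\phi^i=c^i$. For each $\phi^i$ we define a trilinear form $T^i$ that approximates its third derivative. In a slow iteration $T^i=0$. In a fast iteration let

$$U=[u_{k-d},\dots,u_{k-1}],\qquad \Pi=UU^+,\qquad Q=I-\Pi,$$

where $U^+$ is the pseudoinverse. For $a\in\Re^n$ let $(\beta_{k-d},\dots,\beta_{k-1})^T=U^+a$, and put

$$B^i_j=\frac{\nabla^2\phi^i(x_{j+1})-\nabla^2\phi^i(x_j)}{\sigma_j},\qquad B^i(a)=\sum_{j=k-d}^{k-1}\beta_jB^i_j .$$

Then

$$T^i[a,b,w]=b^TB^i(a)w+(Qa)^TB^i(b)w+(Qa)^TB^i(w)(Qb). \tag{2.4}$$

The last two terms exploit the symmetry of the true derivative. Let $t_k$ be the vector with $t_k^Tw=(T^0+\sum_i\lambda_k^iT^i)[s_k,s_k,w]$ for all $w$.

The estimate is computed in two parts. With all derivatives taken at $x_k$, we first correct the SQP step:

$$\begin{aligned}
\xi&=-(A_k^\dagger)^TW_ks_k, &\qquad \bar g&=\sum_i\xi^i\nabla^2c^i\,s_k+\tfrac12t_k,\\
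\bar r^i&=\tfrac12s_k^T\nabla^2c^i\,s_k, & p_k&=s_k+S_k(\bar g,\bar r).
\end{aligned} \tag{2.5}$$

We then take a vertical step based on a cubic model of the constraints:

$$\begin{aligned}
r_k^i&=c^i+(\nabla c^i)^Tp_k+\tfrac12p_k^T\nabla^2c^i\,p_k+\tfrac16T^i[s_k,s_k,s_k],\\
\hat x_{k+1}&=x_k+p_k-A_k^\dagger r_k .
\end{aligned} \tag{2.6}$$

The length of the displacement is

$$\eta_{k+1}=\begin{cases}M\sigma_k^2&\text{if $k$ is slow},\\ \sigma_k^2\min\{M,\ M'\sigma_{k-d}^\alpha\}&\text{if $k$ is fast},\end{cases} \tag{2.7}$$

where $M$ and $M'$ are adjusted by the algorithm. None of these formulas requires a further evaluation.

The complete method is shown in Figure 2.1. The *outer algorithm* is Algorithm 2.1 of [3], run without a stopping tolerance, and $\{y_i\}$ is the sequence it generates when run alone. If that sequence is finite, we repeat its last term. When a local phase is left, the outer algorithm resumes in the state in which it was interrupted. The sequence generated by our method consists of the outer iterates and the points evaluated in local phases, in the order of their appearance.

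> Choose $\alpha\in(0,1]$ and set $\delta:=1$.
>
> **for** each outer iterate $y_i$ with $\rho(y_i)>0$ and $\sigma(y_i)\le\delta$:
>
> 1. Set $x_0:=y_i$, $\theta:=\rho(y_i)/2$, $M:=1$, $M':=1$.
> 2. **for** $k=0,1,2,\dots$ (local phase):
>    - If $\sigma_k=0$, STOP.
>    - Compute $x_{k+1}$ from (2.2) and (2.5)–(2.7).
>    - If $\|x_{k+1}-x_k\|>2\sigma_k$, leave the phase.
>    - Evaluate at $x_{k+1}$.
>    - If $\rho(x_{k+1})<\theta$ or $\sigma_{k+1}>\sigma_k/4$, leave the phase.
>    - If $k+1$ is not aligned, double $M$ if $k$ was slow, and double $M'$ if $k$ was fast.
> 3. Set $\delta:=\delta/2$ and resume the outer algorithm.

Figure 2.1: *Algorithm* 2.1

The tests in the algorithm have the following consequences.

**LEMMA 2.1.** *Every point evaluated in a local phase lies within $3\sigma_0$ of $x_0$. If iteration $k$ is reached, then*

$$\sigma_k\le4^{-k}\sigma_0,\qquad M\sigma_k\le\sigma_0\le1,\qquad\eta_{k+1}\le\sigma_0\sigma_k. \tag{2.8}$$

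*If iteration $k$ is fast, the least singular value of $U$ is at least $\sqrt3/2$.*

*Proof.* The tests give $\sigma_k\le4^{-k}\sigma_0$ and $\|x_{k+1}-x_k\|\le2\sigma_k$. Also $M\le2^k$ at iteration $k$. This proves the first assertion and (2.8).

If $j$ is aligned, normalizing the vectors in the first inequality of (2.3) gives $\|u_j+v_j\|\le1/(4d)$. For $k-d\le l<j\le k-1$ we have $u_l^Tv_j=0$, so $|u_l^Tu_j|\le1/(4d)$. By Gershgorin's theorem the eigenvalues of $U^TU$ are at least $3/4$. ∎

## 3. Global Convergence

In this section we show that the local phases do not harm the global behavior of the outer algorithm. The hypotheses of [3] are as follows.

**ASSUMPTION 3.1.** *The sequence $\{y_i\}$ lies in a bounded convex set $D$ and has finitely many limit points. On $D$ the functions $f$ and $c$ and their first two derivatives are bounded, $A$ has full column rank, and $A^\dagger$ is bounded.*

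Theorem 3.1 of [3] states that under this assumption $\{y_i\}$ converges to a point satisfying the second order necessary conditions. This is the only result of [3] that we use, and we use it only for the last sentence of Theorem 3.1 below.

**LEMMA 3.1.** *A local phase that is never left stops at, or converges to, a nondegenerate minimizer.*

*Proof.* If the phase stops, then $s_k=0$ and $\rho(x_k)>0$. Otherwise $\sum\|x_{k+1}-x_k\|\le\sum2\sigma_k<\infty$, so $x_k$ tends to a point $\bar x$. Since $\rho(x_k)\ge\theta$ and $s_k\to0$, continuity gives $\rho(\bar x)\ge\theta$ and $s(\bar x)=0$. ∎

**THEOREM 3.1.** *One of the following holds for the sequence generated by Algorithm 2.1.*

1. *It stops at, or converges to, a nondegenerate minimizer.*
2. *It has the same limit points as $\{y_i\}$, and it converges whenever $\{y_i\}$ does.*

*In particular, under Assumption 3.1 it stops at, or converges to, a point satisfying the second order necessary conditions.*

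*Proof.* If some phase is never left, Lemma 3.1 gives the first alternative. Otherwise $\{y_i\}$ is a subsequence of the generated sequence. The $j$th phase is finite, and by Lemma 2.1 its points lie within $3\cdot2^{1-j}$ of the outer iterate at which it began. This gives the second alternative. ∎

## 4. Local Superquadratic Convergence

We now determine the rate of convergence. The first assumption below is Assumption 4.1 of [3].

**ASSUMPTION 4.1.** *The point $x_*$ is a nondegenerate minimizer, and the second derivatives of $f$ and $c$ are Lipschitz continuous near $x_*$.*

**ASSUMPTION 4.2.** *Near $x_*$ the functions $f$ and $c$ have third derivatives that are Hölder continuous with the exponent $\alpha$ used in (2.7).*

Write $e_k=x_k-x_*$ and $\lambda_*=\lambda(x_*)$. We work in a ball about $x_*$ on which the assumed smoothness holds and $\rho$ varies by a factor less than two. The maps $A^\dagger$ and $S$ are bounded on this ball. In Lemmas 4.1–4.3 the constants do not depend on $k$, $M$, $M'$ or the phase.

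Lemmas 4.1 and 4.2 estimate the two steps $s_k$ and $p_k$. Lemma 4.3 gives a condition for alignment, and Lemma 4.4 recovers the quadratic rate. Lemma 4.5 shows that fast iterations are more accurate, which leads to Theorem 4.1.

**LEMMA 4.1.** *Under Assumption 4.1 there is a constant $C_0$ such that, for $x$ near $x_*$,*

$$\|x+s(x)-x_*\|\le C_0\|x-x_*\|^2,\qquad\tfrac12\sigma(x)\le\|x-x_*\|\le2\sigma(x).$$

*Proof.* Let $a=x_*-x$ and $\tilde W=\nabla^2f(x)+\sum\lambda_*^i\nabla^2c^i(x)$. Expanding the optimality conditions at $x_*$ about $x$ gives

$$0=\nabla f+A\lambda_*+\tilde Wa+b,\qquad0=c+A^Ta+\tilde b, \tag{4.1}$$

where $b=\mathcal O(\|a\|^2)$ and $\tilde b^i=\frac12a^T\nabla^2c^i(x)a+\mathcal O(\|a\|^3)$.

Multiplying the first equation by $(A^\dagger)^T$ gives $\lambda_*-\lambda=-(A^\dagger)^T(\tilde Wa+b)=\mathcal O(\|a\|)$. Hence $\tilde W-W=\mathcal O(\|a\|)$ and

$$\lambda_*-\lambda=-(A^\dagger)^TWa+\mathcal O(\|a\|^2). \tag{4.2}$$

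By (4.1) and the characterization of $S$,

$$a=s(x)+S\big((\tilde W-W)a+b,\ \tilde b\big). \tag{4.3}$$

The last term is $\mathcal O(\|a\|^2)$, which proves both assertions. ∎

We measure the accuracy of iteration $k$ by a number $\vartheta\in(0,1]$ for which

$$\|x_k+p_k-x_*\|\le C_1\sigma_k^2\vartheta,\qquad\|r_k-c(x_k+p_k)\|\le C_1\sigma_k^3\vartheta. \tag{4.4}$$

**LEMMA 4.2.** *Under Assumption 4.1 there is a constant $C_1$ such that (4.4) holds with $\vartheta=1$ whenever the points $x_j$, $\max\{0,k-d\}\le j\le k$, are sufficiently near $x_*$.*

*Proof.* Take $x=x_k$ in the preceding proof, so that $a=s_k+\mathcal O(\sigma_k^2)$. By (4.2), $\xi=\lambda_*-\lambda_k+\mathcal O(\sigma_k^2)$. Therefore

$$\sum_i\xi^i\nabla^2c^i\,s_k=(\tilde W-W_k)a+\mathcal O(\sigma_k^3),\qquad\bar r=\tilde b+\mathcal O(\sigma_k^3).$$

Subtracting (4.3) from the formula for $p_k$ in (2.5), we obtain

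$$\|x_k+p_k-x_*\|=\mathcal O\big(\sigma_k^3+\|Z_k^T(\tfrac12t_k-b)\|\big). \tag{4.5}$$

The matrices $B_j^i$ are bounded, because $\|x_{j+1}-x_j\|\le2\sigma_j$ and the Hessians are Lipschitz continuous. Lemma 2.1 bounds $U^+$, so the forms $T^i$ are bounded. Thus $t_k=\mathcal O(\sigma_k^2)$, and (4.5) gives the first inequality in (4.4).

In particular $p_k=s_k+\mathcal O(\sigma_k^2)$. The second inequality follows by comparing (2.6) with the second order Taylor expansion of $c$. ∎

**LEMMA 4.3.** *Suppose Assumption 4.1 holds, and let $C_1$ be given. There are constants $C_2$ and $K$ with the following property. If $x_k$ is sufficiently near $x_*$ and (4.4) holds, then*

$$\|e_{k+1}-\eta_{k+1}v_{k+1}\|\le C_2\sigma_k^2\vartheta. \tag{4.6}$$

*If in addition*

$$\eta_{k+1}\ge K\sigma_k^2\vartheta,\qquad\eta_{k+1}\ge\sigma_k^{11/4},\qquad\sigma_k\le1/K, \tag{4.7}$$

*then $k+1$ is aligned.*

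*Proof.* Write $\sigma=\sigma_k$, $\eta=\eta_{k+1}$ and $v=v_{k+1}$. By (2.8), $\eta\le\sigma$. For any $y$ with $\|y-x_*\|\le2\sigma$, integration from $x_*$ to $y$ gives

$$c(y)=A_k^T(y-x_*)+\mathcal O(\sigma\|y-x_*\|). \tag{4.8}$$

With $y=x_k+p_k$, (4.4) and (4.8) yield $r_k=A_k^T(y-x_*)+\mathcal O(\sigma^3\vartheta)$. Hence

$$\hat x_{k+1}-x_*=(I-P_k)(y-x_*)+\mathcal O(\sigma^3\vartheta).$$

This proves (4.6). Since $A_k^T(I-P_k)=0$ and $A_k^Tv=0$, it also gives $A_k^Te_{k+1}=\mathcal O(\sigma^3\vartheta)$.

Now assume (4.7) with $K\ge8d(4C_0+C_2)$. Then $\|e_{k+1}\|\le2\eta$, and Lemma 4.1 gives

$$\|s_{k+1}+\eta v\|\le4C_0\eta^2+C_2\sigma^2\vartheta\le\frac{4C_0+C_2}{K}\,\eta\le\frac\eta{8d}.$$

This is the first test in (2.3), and it implies $\sigma_{k+1}\ge\eta/2$.

Next apply (4.8) with $y=x_{k+1}$. For a constant $C_3$ independent of $K\ge1$,

$$\|A_{k+1}^\dagger c_{k+1}\|\le C_3\sigma\eta\le C_3\sigma^{1/12}\eta^{4/3},$$

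where we used $\sigma^{11/12}\le\eta^{1/3}$. If $K$ is large enough, the right side is at most $(\eta/2)^{4/3}\le\sigma_{k+1}^{4/3}$. This is the second test. ∎

**LEMMA 4.4.** *Suppose Assumption 4.1 holds and Algorithm 2.1 generates an infinite sequence converging to $x_*$. Then some local phase is never left. In that phase $M$ changes finitely often and $\|e_{k+1}\|=\mathcal O(\|e_k\|^2)$.*

*Proof.* Suppose every phase is left. Then $y_i\to x_*$ and $\sigma(y_i)\to0$. Since $\delta$ changes only when a phase ends, infinitely many phases begin, and their starting points tend to $x_*$.

Consider a phase with $x_0$ very near $x_*$, and suppose that iteration $k$ is reached. By Lemma 2.1 all its points are near $x_*$, so Lemmas 4.2 and 4.3 apply with $\vartheta=1$. With (2.8) they give

$$\|e_{k+1}\|\le(C_2+M)\sigma_k^2\le(C_2+1)\sigma_0\sigma_k. \tag{4.9}$$

For small $\sigma_0$, Lemma 4.1 now yields

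$$\sigma_{k+1}\le2\|e_{k+1}\|\le\sigma_k/4,\qquad\|x_{k+1}-x_k\|\le\sigma_k+4C_0\sigma_k^2+\|e_{k+1}\|\le2\sigma_k.$$

Also $\rho(x_{k+1})\ge\theta$, by the choice of the ball. So this phase is never left, a contradiction.

In the phase that is never left, the first inequality of (4.9) holds for all large $k$. If $k$ is large and slow and $M\ge K$, then $\eta_{k+1}=M\sigma_k^2$ satisfies (4.7) with $\vartheta=1$, so $M$ is not doubled. Hence $M$ is doubled only finitely often, and (4.9) gives the quadratic rate. ∎

For the rest of this section $k$ refers to this last phase, and constants may depend on the run. The next lemma explains why $d$ directions suffice. The stored directions are only approximately tangent to the constraints, but (2.4) makes this defect enter through its cube.

**LEMMA 4.5.** *Suppose the hypotheses of Lemma 4.4 and Assumption 4.2 hold. There is a constant $C_1$ such that, for all large fast $k$, (4.4) holds with $\vartheta=\sigma_{k-d}^\alpha$.*

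*Proof.* Let $D^i=\nabla^3\phi^i(x_*)$ and $\vartheta=\sigma_{k-d}^\alpha$. Note that $\sigma_j\le\sigma_j^\alpha\le\vartheta$ for $k-d\le j\le k$.

Lemmas 4.1 and 4.4 give $x_{j+1}-x_j=s_j+\mathcal O(\sigma_j^2)$. By Assumption 4.2,

$$B^i_j=D^i[u_j,\cdot,\cdot]+\mathcal O(\sigma_j^\alpha).$$

Since $U^+$ is bounded, $B^i(a)=D^i[\Pi a,\cdot,\cdot]+\mathcal O(\vartheta\|a\|)$. Now

$$D^i[a,b,w]=D^i[\Pi a,b,w]+D^i[Qa,\Pi b,w]+D^i[Qa,Qb,\Pi w]+D^i[Qa,Qb,Qw].$$

Comparing with (2.4) and using the symmetry of $D^i$, we find for unit vectors $a,b,w$ that

$$|(T^i-D^i)[a,b,w]|=\mathcal O\big(\vartheta+\|Qa\|\,\|Qb\|\,\|Qw\|\big). \tag{4.10}$$

To estimate the last term, let $P_*=P(x_*)$, let $N$ be the null space of $A(x_*)^T$, and put $\omega=\sigma_{k-d}^{1/3}$. For $k-d\le j\le k$, the second test in (2.3) gives $\|P_ju_j\|\le\sigma_j^{1/3}$. Since $P_j-P_*=\mathcal O(\sigma_j)$, we have $\|P_*u_j\|=\mathcal O(\omega)$.

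By Lemma 2.1, the least singular value of $(I-P_*)U$ is therefore at least $1/2$ for large $k$. This matrix maps $\Re^d$ into $N$, and hence onto $N$, because $\dim N=d$. Thus each $w\in N$ equals $(I-P_*)U\beta$ with $\|\beta\|\le2\|w\|$. As $QU=0$,

$$\|Qw\|=\|QP_*U\beta\|=\mathcal O(\omega\|w\|).$$

The vector $u_k$ lies within $\mathcal O(\omega)$ of $N$, and so does every unit vector $z$ with $A_k^Tz=0$. Hence $\|Qu_k\|$ and $\|Qz\|$ are $\mathcal O(\omega)$. Since $\omega^3\le\vartheta$, (4.10) gives

$$(T^i-D^i)[s_k,s_k,z]=\mathcal O(\sigma_k^2\vartheta),\qquad(T^i-D^i)[s_k,s_k,s_k]=\mathcal O(\sigma_k^3\vartheta). \tag{4.11}$$

Under Assumption 4.2 the remainder $b$ in (4.1) satisfies

$$b=\tfrac12\Big(D^0+\sum_i\lambda_*^iD^i\Big)[s_k,s_k,\cdot]+\mathcal O(\sigma_k^{2+\alpha}).$$

Also $\lambda_k-\lambda_*=\mathcal O(\sigma_k)$. The first estimate in (4.11) thus gives $Z_k^T(\frac12t_k-b)=\mathcal O(\sigma_k^2\vartheta)$. By (4.5), the first inequality of (4.4) follows.

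Finally, $p_k=s_k+\mathcal O(\sigma_k^2)$, so the third order Taylor expansion of $c^i$ gives

$$r_k^i-c^i(x_k+p_k)=\tfrac16(T^i-D^i)[s_k,s_k,s_k]+\mathcal O(\sigma_k^{3+\alpha}).$$

The second estimate in (4.11) completes the proof. ∎

**THEOREM 4.1.** *Suppose Algorithm 2.1 generates an infinite sequence converging to a point $x_*$ that satisfies Assumption 4.1. Then every iteration from some point on uses exactly one evaluation, and convergence is Q-quadratic. If Assumption 4.2 also holds, there is a constant $C$ such that, for all large $k$,*

$$C^{-1}\|x_k-x_*\|^{\tau_d(\alpha)}\le\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^{\tau_d(\alpha)}. \tag{4.12}$$

*Proof.* The first assertions follow from Lemma 4.4. For (4.12), let $K$ be the constant that Lemma 4.3 associates with the $C_1$ of Lemma 4.5.

Consider a large fast $k$ at which $M'\ge K$, and put $\vartheta=\sigma_{k-d}^\alpha$. Since $M\ge1\ge K\vartheta$, (2.7) gives $\eta_{k+1}\ge K\sigma_k^2\vartheta$. Since $\sigma_k=\mathcal O(\sigma_{k-1}^2)$, we also have

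$$\eta_{k+1}\ge\sigma_k^2\sigma_{k-1}\ge\sigma_k^{11/4}$$

for large $k$. So (4.7) holds and $k+1$ is aligned. It follows that $M'$ is doubled only finitely often.

Every index that is not aligned causes $M$ or $M'$ to be doubled. Hence all large indices are aligned, all late iterations are fast, and eventually $\eta_{k+1}=M'\sigma_k^2\sigma_{k-d}^\alpha$ with $M'$ fixed. By (2.3), $\sigma_{k+1}/\eta_{k+1}$ lies in $[7/8,9/8]$. With $\ell_k=-\log\|e_k\|$, Lemma 4.1 gives

$$\ell_{k+1}-2\ell_k-\alpha\ell_{k-d}=\mathcal O(1). \tag{4.13}$$

Put $\tau=\tau_d(\alpha)$ and $\zeta_k=\ell_{k+1}-\tau\ell_k$. By telescoping and (1.2), the left side of (4.13) equals

$$\zeta_k+(\tau-2)\sum_{j=1}^d\tau^{j-1}\zeta_{k-j}.$$

The coefficients of $\zeta_{k-1},\dots,\zeta_{k-d}$ are positive, and their sum is

$$q=\frac{\alpha-(\tau-2)}{\tau-1}<1.$$

Thus $|\zeta_k|\le\mathcal O(1)+q\max_{1\le j\le d}|\zeta_{k-j}|$. By induction $\{\zeta_k\}$ is bounded, which is (4.12). ∎

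## 5. Limits on the Order of Convergence

In this section a *deterministic method* is any rule that chooses points $x_1,x_2,\dots$, each depending only on the results of the evaluations at the earlier points. Its memory and arithmetic are unrestricted. We write $x=(h,w)\in\Re^d\times\Re^m$ and consider

$$\text{minimize } g(h)+\tfrac12\|w\|^2\quad\text{subject to } w=0, \tag{5.1}$$

where $\|\nabla^2g-I\|\le1/9$ everywhere. Such a problem has a unique solution, which is a nondegenerate minimizer. We let $C^{3,0}$ mean $C^3$.

We construct $g$ while the method runs, starting from $g_0(h)=\frac12\|h\|^2$. Let $z_k$ denote the minimizer of $g_k$. When the method names $x_k=(h_k,w_k)$, we choose a unit vector $\nu_k$ such that

$$L_k(h)=\nu_k^T(h-h_k)\quad\text{vanishes at $h_j$ for }\max\{1,k-d+1\}\le j\le k. \tag{5.2}$$

This is possible because any $d$ points of $\Re^d$ lie in a hyperplane. For $d=1$ we take $\nu_k=1$. We then set $g_k=g_{k-1}+\psi_k$ and answer the evaluation with $g_k$. The perturbation $\psi_k$ will keep the minimizer away from the hyperplane without changing any earlier answer.

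Fix a small $\epsilon\in(0,1/32]$, and put $\gamma_j=1$ for $j\le0$. For $k\ge1$ define

$$\gamma_k=\begin{cases}
\epsilon2^{-k}\gamma_{k-1}^2\gamma_{k-d}^\alpha&\text{case A: class }C^{3,\alpha},\ d\ge2,\\[2pt]
\epsilon2^{-k}\gamma_{k-1}^2\gamma_{k-2}^\alpha&\text{case B: class }C^{3,\alpha},\ d=1,\\[2pt]
\epsilon16^{-k}\gamma_{k-1}^2\prod_{i\ge1}\gamma_{k-id}\gamma_{k-1-id}^2&\text{case C: analytic class.}
\end{cases} \tag{5.3}$$

Here $\alpha\in[0,1]$. In every case $\gamma_k\le\epsilon2^{-k}\gamma_{k-1}$.

In cases A and B, $\|\cdot\|_X$ denotes the $C^{3,\alpha}$ norm on $\Re^d$. In case C it denotes the supremum norm of a holomorphic extension to $\{h\in\mathbb C^d:\|\operatorname{Im}h\|<\pi/4\}$. Each of these norms is complete. Each bounds the function and its first two derivatives on $\Re^d$ up to a constant factor; in case C this is Cauchy's estimate.

**LEMMA 5.1.** *Suppose $z\in\Re^d$ satisfies $|L_j(z)|\ge\gamma_j$ for $1\le j<k$, and $|L_k(z)|<2\gamma_k$. Then there is a real function $\psi$ with the following properties.*

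1. *It vanishes together with its first two derivatives at $h_1,\dots,h_{k-1}$.*
2. *$\|\psi\|_X\le C\epsilon2^{-k}$, where $C$ depends only on $d$.*
3. *$\|\nabla\psi(z)-8\gamma_k\nu_k\|\le\gamma_k$.*

*Proof.* Fix a $C^\infty$ function $\chi$ with compact support in the open unit ball and equal to one near the origin. Note that $\|h_j-z\|\ge\gamma_j$ for $j<k$. In cases A and C we take

$$\psi(h)=8\gamma_k\,\frac{G(h)}{G(z)}\,R\tanh\frac{L_k(h)}R, \tag{5.4}$$

with $R$ and $G$ specified below. We use the inequality $\tanh t\ge t/2$ for $0\le t\le1$.

*Properties 1 and 2 in case A.* Let $R=\gamma_{k-d}$ and

$$G(h)=\tanh^2\!\big(L_{k-1}(h)/R\big)\,\chi\big((h-z)/R\big),$$

where $L_0\equiv1$. For $j\le k-d$ the cutoff vanishes near $h_j$. For $k-d<j<k$ both $L_k$ and $L_{k-1}$ vanish at $h_j$, so $\psi$ has a zero of order at least three there. This is property 1.

Since $G(z)\ge(\gamma_{k-1}/(2R))^2$, we can write

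$$\psi(h)=aR^{3+\alpha}\Psi\big((h-z)/R\big),\qquad|a|\le32\epsilon2^{-k}, \tag{5.5}$$

where the derivatives of $\Psi$ of orders zero to four are bounded by a constant depending only on $\chi$. As $R\le1$, property 2 follows by scaling.

*Properties 1 and 2 in case C.* Let $R=1$ and

$$G=\prod_{i\ge0}\tanh^2L_{k-1-id}\ \prod_{i\ge1}\tanh L_{k-id},$$

where only positive subscripts are included. By (5.2), each $h_j$ with $j<k$ is a zero of some $L_{k-1-id}$ with $i\ge0$, and of some $L_{k-id}$ with $i\ge0$. This gives property 1.

Counted with multiplicity, $G$ has at most $3k$ factors. Therefore

$$|G(z)|\ge8^{-k}\gamma_{k-1}^2\prod_{i\ge1}\gamma_{k-id}\gamma_{k-1-id}^2=2^k\gamma_k/\epsilon .$$

Since $|\tanh t|\le1$ when $|\operatorname{Im}t|\le\pi/4$, we obtain $\|\psi\|_X\le8\epsilon2^{-k}$.

*Property 3 in cases A and C.* We have $|\tanh't/\tanh t|=2/|\sinh2t|\le1/|t|$. Hence $\|\nabla G(z)\|/|G(z)|\le3k/\gamma_{k-1}$. Differentiating (5.4), and using $R\ge\gamma_{k-1}$ and $|L_k(z)|<2\gamma_k$, gives

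$$\Big\|\frac{\nabla\psi(z)}{8\gamma_k}-\nu_k\Big\|\le\Big(\frac{2\gamma_k}{\gamma_{k-1}}\Big)^2+\frac{6k\gamma_k}{\gamma_{k-1}}\le\epsilon^2+3\epsilon\le\frac18 .$$

*Case B.* Let $R=\gamma_{k-2}$. If $k=1$ or $|z-h_{k-1}|\ge R$, take

$$\psi(h)=8\gamma_k(h-z)\,\chi\big((h-z)/R\big).$$

Otherwise $\gamma_{k-1}\le|z-h_{k-1}|<R$, and we take

$$\psi(h)=\frac{8\gamma_k(h-h_{k-1})^3}{3(z-h_{k-1})^2}\,\chi\big((h-z)/R\big).$$

Either function has property 1, is of the form (5.5), and satisfies $\psi'(z)=8\gamma_k$. ∎

**LEMMA 5.2.** *If $\epsilon$ is small enough, then for each deterministic method there is a problem (5.1), with $g$ in the class considered, on which $\|x_k-x_*\|\ge\gamma_k$ for all $k\ge1$.*

*Proof.* Choose $\epsilon$ so that property 2 of Lemma 5.1 implies $\sum_k\sup\|\nabla^2\psi_k\|\le1/9$. We show by induction that the $\psi_k$ can be chosen with properties 1 and 2 and with

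$$|L_k(z_k)|\ge2\gamma_k,\qquad\|z_k-z_{k-1}\|\le12\gamma_k. \tag{5.6}$$

Suppose this has been done for the indices below $k$. Since $12\sum_{l>j}\gamma_l\le\gamma_j$, we have $|L_j(z_{k-1})|\ge\gamma_j$ for $1\le j<k$.

If $|L_k(z_{k-1})|\ge2\gamma_k$, take $\psi_k=0$. Otherwise take the function of Lemma 5.1 with $z=z_{k-1}$. In that case

$$z_k-z_{k-1}=-\bar H^{-1}\nabla\psi_k(z_{k-1}),$$

where $\bar H$ is the average of $\nabla^2g_k$ over the segment joining the two points. Since $\|\bar H^{-1}-I\|\le1/8$, property 3 gives

$$\|z_k-z_{k-1}+8\gamma_k\nu_k\|\le\gamma_k+\tfrac98\gamma_k\le4\gamma_k .$$

The minimizer thus moves by at most $12\gamma_k$, and the value of $L_k$ at the minimizer changes by at least $4\gamma_k$. This proves (5.6).

Let $g=g_0+\sum_k\psi_k$. The series converges in $\|\cdot\|_X$. By property 1, $g$ and $g_k$ agree to second order at $h_k$. The method applied to $g$ therefore names the same points $x_k$.

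The minimizer of $g$ is $z_*=\lim z_k$, and (5.6) gives $|L_k(z_*)|\ge\gamma_k$. Since $L_k(h_k)=0$, we conclude that $\|x_k-x_*\|\ge\|h_k-z_*\|\ge\gamma_k$. ∎

**THEOREM 5.1.** *Let a deterministic method be given. In each of the following cases there is a problem (5.1), and a constant $C$, such that*

$$\|x_k-x_*\|\ge\exp(-C\tau^k)\quad\text{for all }k\ge1. \tag{5.7}$$

1. *$g\in C^{3,\alpha}$ with $0\le\alpha\le1$, $d\ge2$, and $\tau=\tau_{d-1}(\alpha)$.*
2. *$g\in C^{3,\alpha}$ with $0\le\alpha\le1$, $d=1$, and $\tau=\tau_1(\alpha)$.*
3. *$g$ is real analytic, $d\ge1$, and $\tau=\tau_{d-1}(2)$.*

*On this problem neither the R-order nor the Q-order of the method exceeds $\tau$.*

*Proof.* By Lemma 5.2 it suffices to bound $\ell_k=-\log\gamma_k$. By (5.3),

$$\ell_k=b_k+\sum_{j\ge1}a_j\ell_{k-j},$$

where $a_j\ge0$, $0\le b_k=\mathcal O(k)$, and $\ell_j=0$ for $j\le0$.

In each case $\sum_ja_j\tau^{-j}=1$. In the first two cases this is (1.2). In the third case (1.2) gives $1-2/\tau=2\tau^{-d}$, so $1+2/\tau=2(\tau^d-1)\tau^{-d}$ and

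$$\sum_ja_j\tau^{-j}=\frac2\tau+\frac{1+2/\tau}{\tau^d-1}=\frac2\tau+\frac2{\tau^d}=1 .$$

It follows that

$$\ell_k\tau^{-k}\le b_k\tau^{-k}+\max_{j<k}\ell_j\tau^{-j}.$$

Hence $\ell_k\le C\tau^k$ with $C=\sum_kb_k\tau^{-k}<\infty$. ∎

The bound on the order also covers methods that report estimates other than their evaluation points. Modify such a method so that it also evaluates at its current estimate after $1,4,9,\dots$ of its own evaluations, and ignores the result. By (5.7) applied to the modified method, the estimate formed after $j^2$ original evaluations has error at least $\exp(-C\tau^{j^2+j})$. This excludes every R-order above $\tau$.

For $\alpha=0$ we have $\tau=2$. Thus order two per evaluation cannot be improved under Assumption 4.1 alone.

To compare the two theorems, note that (1.2) gives $\tau_j(\alpha)-2\le\alpha2^{-j}$. For $\alpha\le1$ it follows that $(\tau_d(\alpha)/2)^d\le\exp(d2^{-d-1})<4/3$, and so $\tau_d(\alpha)-2\ge\frac34\alpha2^{-d}$. Let $\tau_*$ be the best order that a deterministic method can guarantee when it converges to a nondegenerate minimizer. Theorems 4.1 and 5.1 give

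$$\tfrac34\alpha\,2^{-d}\le\tau_*-2\le2\alpha\,2^{-d}\quad\text{for }C^{3,\alpha}\text{ problems},\ 0<\alpha\le1,$$

$$\tfrac34\,2^{-d}\le\tau_*-2\le4\cdot2^{-d}\quad\text{for analytic problems.}$$

## 6. Concluding Remarks

At a nondegenerate minimizer with Hölder continuous third derivatives, the quadratic rate of [3] can be raised to Q-order $\tau_{n-m}(\alpha)$. This takes one evaluation per iteration and leaves the global convergence theorem intact. Among deterministic methods the order is optimal when $n-m=1$. In general its excess over two is optimal up to an absolute constant factor.

For $d\ge2$ we have not determined the exact optimal order, which lies between $\tau_d(\alpha)$ and $\tau_{d-1}(\alpha)$. We also do not know whether randomized methods obey the same bound.

Our measure of cost is the number of points at which the problem is evaluated. When gradients are much cheaper than Hessians, multipoint methods such as those in [7, 8, 13] may be preferable. The algorithm stores $d$ Hessian differences for each of $f,c^1,\dots,c^m$, and we have not tested it numerically.
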